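\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rcut}{R_\textnormal{cut}}
\newcommand{\Rub}{R_\textnormal{ub}}

\begin{document}

\title{The Capacity of Binary-Symmetric Parallel-Relay Networks and Relay Trees to Within a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study relay networks in which every node broadcasts one bit per network use, and this bit reaches its neighbors over separate, independent binary symmetric channels. For the parallel-relay network of Ong, Johnson, and Kellett, with any number $K$ of relays and any cross-over probabilities, we determine the capacity to within a factor of 33. In symmetrical networks, their achievable rates can be improved by a factor of order $K$ and their upper bound by a factor of order $\sqrt{K}$, and by no more. We also determine the capacity of every relay tree to within an absolute constant that does not depend on its depth. Finally, over all acyclic networks of this type with $N$ relays, we show that the largest ratio of the cut-set bound to the capacity is $\Theta(N/\log^2 N)$, and we find the order of this ratio at every depth. The converses rest on a strong data processing inequality that holds for arbitrary codebooks.
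\end{abstract}

\section{Introduction}

We consider networks in which a source can reach its destination only through relays, and in which every link is a binary symmetric channel. The basic example is the binary-symmetric parallel-relay (BSPR) network of Ong, Johnson, and Kellett~\cite{ojk}, where $K$ relays hear the source and each relay has its own link to the destination. They showed that decoding relays achieve the capacity when $K$ is small. They also showed that, for fixed cross-over probabilities, forwarding relays approach the capacity as $K$ grows.

Between these two regimes, the bounds of~\cite{ojk} can be far apart. The gap is widest when both hops are very noisy, and noise on both hops is the feature that sets the model of~\cite{ojk} apart. We ask which bound is responsible for the gap, and by what factor. It turns out that both are. We replace them with bounds that agree to within an absolute constant, and we then follow the same question into networks with more hops.

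The closest earlier work concerns the following models.
(a)~In wireless erasure networks, which have the same broadcast structure as ours, the cut-set bound is tight if the destination knows the erasure locations~\cite{dana}.
(b)~In Gaussian networks of maximum degree $\delta$, it is tight to within a factor of $2\delta(\delta+1)$~\cite{adt}.
(c)~For the Gaussian parallel-relay network, where the relays' signals add at the destination, Niesen and Diggavi~\cite{nd} showed that Schein's bursty amplify-and-forward~\cite{schein} is within a factor of 14 of the capacity in the symmetric case, and within $O(\log^4K)$ in general. Their converse is the cut-set bound.
(d)~Bounds tighter than the cut-set bound are known for one relay~\cite{zhang,liuozgur,egn} and for two parallel relays~\cite{wops,gll}. For Gaussian networks, such bounds yield an additive gap that is linear in the number of nodes~\cite{courtade,wuozgur}.
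(e)~For relays that do not know the codebook, the capacity is known~\cite{sanderovich,aguerri}.

As far as we know, no approximation of the BSPR capacity within a factor independent of $K$ has been given before. Our results show that the cut-set bound cannot supply one, in contrast with (a) and with the symmetric case of (c). Nor can the rates in (e).

\subsection{Main Results}

Call $(1-2p)^2$ the \emph{strength} of a link with cross-over probability $p$. If a BSPR network has strength $s$ on every first-hop link and $d$ on every second-hop link, we show that its capacity is, up to absolute constant factors,
\begin{equation}\label{eq:sqrt}
\min\big\{1,\;Ks,\;Kd,\;\sqrt{Ksd}\big\}.
\end{equation}
The cut-set bound misses the last term, while forwarding relays achieve at most its square. The full results are as follows.
\begin{itemize}
\item Theorems~\ref{thm:ub-bspr} and~\ref{thm:lb-bspr} give the capacity of every BSPR network, symmetrical or not, to within a factor of 33. The relays need only take majority votes and repeat them.
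\item Theorems~\ref{thm:ub-tree} and~\ref{thm:lb-tree} give the capacity of every relay tree to within an absolute constant, whatever its depth, degrees, and cross-over probabilities. The formula takes one scalar minimization per node.
\item Corollary~\ref{cor:improve} gives the order of the largest possible improvement of the bounds of~\cite{ojk} in symmetrical networks.
\item Theorem~\ref{thm:gap} shows that, over acyclic networks with at most $N$ relays and depth at most $h$, the largest ratio of the cut-set bound to the capacity is $\Theta(N^{k/(k+1)}/k^2)$, where $k=\min\{h,\lfloor\ln N\rfloor\}$. It combines a converse for stacked BSPR layers (Theorem~\ref{thm:ub-stack}) with a scheme for arbitrary acyclic networks (Theorem~\ref{thm:lb-flow}).
\end{itemize}

\section{Channel Model and Notation}\label{sec:model}

A \emph{network} is a finite directed acyclic graph, without parallel links, whose nodes are a source $S$, a destination $D$, and relays. Every node lies on a path from $S$ to $D$. The \emph{depth} is the largest number of relays on such a path.

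In each network use, every node $v\neq D$ transmits one symbol $X_v\in\{-1,1\}$. On the link $e=(v,w)$, node $w$ receives
\begin{equation}
V_e=X_vZ_e,\qquad \Pr\{Z_e=-1\}=p_e<\tfrac12 .
\end{equation}
The noise variables $Z_e\in\{-1,1\}$ are independent across links and over time. A node observes its incoming links separately. The strength of $e$ is $s_e\triangleq(1-2p_e)^2$. Strengths multiply when channels are cascaded.

A code of length $n$ maps a uniform message $W$ to the $n$ symbols of the source. Each symbol sent by a relay is a function of what it has received at earlier times. The capacity $C$ is the supremum of the rates at which $D$ can recover $W$ with vanishing error probability. Bold symbols denote vectors, and information is in bits unless stated otherwise.

As the graph is acyclic, the relays may operate on whole blocks, each relay lagging behind its predecessors, at a vanishing cost in rate. They may also use private randomness, since a good realization can be fixed afterwards. Fixed block operations turn the network into a memoryless point-to-point channel between blocks, whose capacity is achievable.

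\begin{definition}
A \emph{relay tree} is a network in which every relay has exactly one incoming link. A \emph{BSPR network} is a relay tree whose links are $(S,i)$, of strength $s_i$, and $(i,D)$, of strength $d_i$, for $1\le i\le K$. It is \emph{symmetrical} if $s_i=s$ and $d_i=d$ for all $i$.
\end{definition}

The next two quantities will approximate the capacity.

\begin{definition}
For a BSPR network, let
\begin{equation}
\Psi(r)\triangleq\sum_{i=1}^K\min\Big\{1,\frac{s_i}{r}\Big\}\min\Big\{1,\frac{d_i}{r}\Big\},
\end{equation}
and let $R^*$ be the largest $r\in(0,1]$ with $\Psi(r)\ge1$.
\end{definition}

In a symmetrical network, $R^*$ equals \eqref{eq:sqrt}.

\begin{definition}
For positive vectors $\bar s=(s_i)$ and $\bar c=(c_i)$, let
\begin{equation}\label{eq:F}
F(\bar s,\bar c)\triangleq\inf_{y>0}\Big[y+\sum_i\min\Big\{s_i,\frac{s_ic_i}{s_i+y}\Big\}\Big].
\end{equation}
In a relay tree, set $\Lambda_D\triangleq1$ and, working toward the source,
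\begin{equation}\label{eq:Lambda}
\Lambda_v\triangleq\min\big\{1,\;F\big((s_{(v,w)})_w,(\Lambda_w)_w\big)\big\},
\end{equation}
where $w$ ranges over the out-neighbors of $v$.
\end{definition}

Note that $F(t\bar s,t\bar c)=tF(\bar s,\bar c)$ for every $t>0$. We will use the following standard estimates throughout.

\begin{lemma}\label{lem:basic}
A link of strength $s$ has capacity between $s/(2\ln2)$ and $s$. If a uniform symbol $U$ is observed as $\bar V$ through independent links of total strength $\sigma$, then
\begin{equation}
\frac{1}{2\ln 2}\cdot\frac{\sigma}{1+\sigma}\le I(U;\bar V)\le\min\{1,\sigma\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first claim follows from Pinsker's inequality and the bound $H(p)\ge4p(1-p)$ on the binary entropy. The upper bound then follows from conditional independence. For the lower bound, let $T=\sum_i\sqrt{s_i}V_i$, so that $\E[UT]=\sigma$ and $\E[T^2]\le\sigma^2+\sigma$. By the Pinsker and Cauchy--Schwarz inequalities,
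$(2\ln2)I(U;\bar V)\ge\E\big[\E[U|\bar V]^2\big]\ge\E[UT]^2/\E[T^2]$.
\end{IEEEproof}

Let $\Rcut$ be the cut-set bound~\cite[Thm.~15.10.1]{ct}, taken over all cuts and all joint input distributions. Let $\phi$ be the smaller of 1 and the least total strength of the links that cross a cut from the side of $S$ to the side of $D$. Then
\begin{equation}\label{eq:cut}
\phi/3\le\Rcut\le\phi .
\end{equation}
Indeed, each link contributes at most its capacity to a cut, and the cut around $S$ has value at most 1. For the lower bound, use independent uniform inputs, Lemma~\ref{lem:basic}, and the subadditivity of $\sigma/(1+\sigma)$.

\section{Upper Bounds to Capacity}

For a random vector $\bs U\in\{-1,1\}^m$ and $\epsilon>0$, an \emph{$\epsilon$-sample} of $\bs U$ reveals each coordinate with probability $\min\{\epsilon,1\}$ and erases it otherwise. The erasures are independent of each other and of all other variables. An $\epsilon$-sample $\bs G$ satisfies $I(\bs U;\bs G)\le\epsilon m$.

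If the coordinates of $\bs U$ are independent, only a small part of any description of a weak observation is information about $\bs U$. This fails for codewords, because the relay might decode them. The next lemma restores the contraction for every codebook, at the price of revealing a sample.

\begin{lemma}\label{lem:key}
Let $\bs U\in\{-1,1\}^m$ have any distribution, and let $\bs V$ be its output over a memoryless binary symmetric channel of strength $s$. Let $M$ take finitely many values, with $\bs U\to\bs V\to M$ a Markov chain. If $\bs G$ is an $\epsilon$-sample of $\bs U$, then
\begin{equation}
I(\bs U;M|\bs G)\le\frac{2s}{\epsilon}\,I(\bs V;M).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:key}.
\end{IEEEproof}

\begin{remark}
The sample is an auxiliary receiver in the sense of Gohari and Nair~\cite{gn}. The proof uses the Csisz\'ar--K\"orner--Marton identity as it is used in~\cite{egn,gll}. Related inequalities in~\cite{liuozgur} compare a relay with a receiver of equal quality, and they have square-root behavior at small rates. Here the receiver is much stronger than the relay. This gives a linear bound, which can be summed over many relays.
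\end{remark}

\begin{theorem}\label{thm:ub-bspr}
Every BSPR network has $C\le3R^*$.
\end{theorem}

\begin{IEEEproof}
As $C\le1$, we may assume that $R^*<1$. Fix $\epsilon\in(R^*,1]$, so that $\Psi(\epsilon)<1$. Let $\bs G$ be an $\epsilon$-sample of the source's codeword $\bs U$. Let $\bs V_i$ and $\bs Y_i$ be the outputs of the links $(S,i)$ and $(i,D)$. The $\bs Y_i$ are independent given $(\bs U,\bs G)$, and so
\begin{equation}
I(W;\bs Y_1,\dotsc,\bs Y_K)\le n\epsilon+\sum_iI(\bs U;\bs Y_i|\bs G).
\end{equation}
The $i$th term is at most $I(\bs U;\bs Y_i)\le n\min\{s_i,d_i\}$. Since $I(\bs V_i;\bs Y_i)\le nd_i$, Lemma~\ref{lem:key} also bounds it by $2ns_id_i/\epsilon$. Every term of $\Psi(\epsilon)$ is less than 1, so
\begin{equation}
\sum_i\min\{s_i,d_i,s_id_i/\epsilon\}=\epsilon\Psi(\epsilon)<\epsilon .
\end{equation}
Fano's inequality gives $C\le3\epsilon$. Now let $\epsilon\downarrow R^*$.
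\end{IEEEproof}

Applying this argument at each node of a tree would lose a constant factor per level. To avoid this, we prove a one-level bound in which the constant multiplies only the link strengths, and not the rates of the subtrees.

\begin{theorem}\label{thm:ub-tree}
Every relay tree has $C\le8\Lambda_S$.
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:ub-tree}.
\end{IEEEproof}

Our last upper bound concerns the networks on which, as we will see, the cut-set bound is at its worst.

\begin{definition}
The \emph{$(K,k)$-stack} has $k$ layers of $K$ relays. The source is linked to every relay of layer 1, and every relay of layer $k$ is linked to the destination, with strength $1/K$. For $2\le j\le k$, every relay of layer $j-1$ is linked to every relay of layer $j$, with strength $1/K^2$.
\end{definition}

\begin{theorem}\label{thm:ub-stack}
The $(K,k)$-stack has $\Rcut\ge1/3$ and
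\begin{equation}
C\le(2k+1)K^{-k/(k+1)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The strengths form a unit flow from $S$ to $D$. Hence $\phi=1$, and \eqref{eq:cut} gives the first claim.

Let $r=K^{-k/(k+1)}$, $\epsilon_0=r$, and $\epsilon_j=r^{j+1}K^{j-1}$ for $1\le j\le k$. Thus $\epsilon_k=1/K$. Regard $S$ as layer 0, and let $\bs X_j$ collect all symbols sent by layer $j$. For $j<k$, let $\bs G_j$ be an $\epsilon_j$-sample of $\bs X_j$. Let $\bs G_k$ be the observation of $D$.

Consider a relay $w$ in layer $j$. Its observation $\bs V_w$ is the output of $\bs X_{j-1}$ over a memoryless binary symmetric channel of strength $s^{(j)}$, where $s^{(1)}=1/K$ and $s^{(j)}=1/K^2$ for $j\ge2$. The part $\bs G_{j,w}$ of $\bs G_j$ that comes from $w$ satisfies $I(\bs V_w;\bs G_{j,w})\le n\epsilon_j$. Given $\bs X_{j-1}$, these parts are independent of each other and of $(W,\bs G_{j-1})$. By Lemma~\ref{lem:key},
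\begin{align}
I(W;\bs G_j)-I(W;\bs G_{j-1})&\le I(\bs X_{j-1};\bs G_j|\bs G_{j-1})\nonumber\\
&\le K\,\frac{2s^{(j)}}{\epsilon_{j-1}}\,n\epsilon_j=2nr .
\end{align}
Sum over $j$, add $I(W;\bs G_0)\le nr$, and apply Fano's inequality.
\end{IEEEproof}

\section{An Equivalent Model for Repeated Symbols}

For $r\in(0,1]$, let $L(r)$ be the odd integer with $L(r)\le2/r<L(r)+2$. Suppose that a node sends each symbol $L(r)$ times and that the receiver takes a majority vote. The link then becomes a slower but stronger binary symmetric channel.

\begin{lemma}\label{lem:maj}
If the link has strength $s$, then the new channel has strength at least $\frac35\min\{1,s/r\}$.
\end{lemma}

\begin{IEEEproof}
Write $L=L(r)$. Let $\mu(\rho)$ be the mean of the majority of $L$ independent signs of mean $\rho$, so that the new strength is $\mu(\sqrt s)^2$. We have $\mu(0)=0$ and $\mu(1)=1$, and $\mu'(\rho)$ is proportional to $(1-\rho^2)^{(L-1)/2}$. So $\mu$ is increasing and concave on $[0,1]$. Moreover, $\mu(\rho)=\Pr\{|\Theta|\le\rho\}$, where $\Theta$ has density proportional to $(1-x^2)^{(L-1)/2}$ on $[-1,1]$ and $\E[\Theta^2]=1/(L+2)\le r/2$.

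Gauss's inequality~\cite{pukelsheim} states that a unimodal $\Theta$ with mode 0 satisfies $\Pr\{|\Theta|>a\}\le4\E[\Theta^2]/(9a^2)$ whenever $a^2\ge\frac43\E[\Theta^2]$. Hence $\mu(\sqrt r)\ge\frac79$. Concavity and monotonicity give $\mu(\sqrt s)\ge\frac79\min\{1,\sqrt{s/r}\}$, and $(\frac79)^2>\frac35$.
\end{IEEEproof}

\section{Lower Bounds to Capacity}

We give three schemes, for BSPR networks, relay trees, and arbitrary networks respectively.

\subsection{Coded Transmission with Majority Relays}

The source repeats each coded symbol $L(r)$ times. Each relay takes a majority vote and repeats the result $L(r)$ times. The destination takes a majority vote on each link. This is the forwarding scheme of~\cite{ojk} run at a lower symbol rate. Repetition plays the role that burstiness plays for Gaussian links in~\cite{schein,nd}.

\begin{theorem}\label{thm:lb-bspr}
In every BSPR network, coded transmission with majority relays achieves the rate $R^*/11$.
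\end{theorem}

\begin{IEEEproof}
Take $r=R^*$. By Lemma~\ref{lem:maj}, each coded symbol reaches $D$ over $K$ independent binary symmetric channels of total strength at least $\frac9{25}\Psi(r)\ge\frac9{25}$. By Lemma~\ref{lem:basic}, it carries at least $9/(68\ln2)>0.19$ bits. It occupies at most $2/r$ network uses, and $0.095>1/11$.
\end{IEEEproof}

\begin{remark}
The relays need to know only the integer $L(R^*)$. No relay decodes, and no subset of relays has to be selected.
\end{remark}

\subsection{Time Sharing Between Decoding and Majority Relays}

In a tree, each relay uses its own subtree as a reliable bit pipe to $D$. A node divides its time between sending private messages that single children decode, and sending repeated symbols on which groups of children vote. Each child passes its messages and votes down its pipe.

\begin{theorem}\label{thm:lb-tree}
Every relay tree has $C\ge\Lambda_S/300$.
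\end{theorem}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:lb-tree}.
\end{IEEEproof}

\subsection{Coded Transmission with Averaging Relays}\label{sec:flow}

In a general network, a relay hears several nodes. We let every node hold an estimate of one real vector, formed as a weighted average of the estimates that it receives. The weights come from a flow, an idea used for reconstruction on trees in~\cite{ekps}.

To carry real vectors on binary symbols we use Kashin's theorem~\cite{kashin,lv}, which serves a similar purpose in distributed estimation~\cite{cko}. It states that there is an absolute constant $\kappa\ge1$ with the following property. For every $m$, there is an $m\times2m$ matrix $B$ with orthonormal rows such that every $\bs x\in\mathbb R^m$ can be written as
\begin{equation}\label{eq:kashin}
\bs x=B\bs b,\qquad\|\bs b\|_\infty\le\kappa\|\bs x\|_2/\sqrt m .
\end{equation}

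By the max-flow min-cut theorem, there is a unit flow $f$ from $S$ to $D$ with $\phi f_e\le s_e$ on every link. Discard the links and relays that carry no flow, and let $f_v$ be the flow leaving $v$. Let $\Pi$ be the random path from $S$ to $D$ that leaves each node $v$ by the link $e$ with probability $f_e/f_v$. It uses $e$ with probability $f_e$ and visits $v$ with probability $f_v\le1$.

Fix $r\in(0,1]$ and a positive integer $q$ with $2\kappa^2/q^2\le r$. Call $e$ \emph{heavy} if $f_e\ge r\ln(q+1)$, and \emph{light} otherwise. Heavy links will carry coded, quantized estimates, and light links will carry uncoded ones. Let $r_e=2\kappa^2/q^2$ if $e$ is heavy and $r_e=r$ if $e$ is light. Define
\begin{equation}
\omega\triangleq\prod_{\text{relays }w\in\Pi}\frac{f_w}{f_w+r},\qquad\alpha\triangleq\E[\omega].
\end{equation}

\begin{theorem}\label{thm:lb-flow}
For every network and all $f$, $r$, and $q$ as above,
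\begin{equation}
C\ge\frac{\phi r}{40\kappa^2}\log_2\frac1\Delta,\qquad
\Delta\triangleq\frac1{\alpha^2}\,\E\Big[\omega\sum_{e\in\Pi}r_e\Big].
\end{equation}
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:flow}.
\end{IEEEproof}

\section{Capacity vs.\ Number of Relays}

\subsection{Symmetrical BSPR Networks}

Let $\Rub$ be the upper bound of~\cite{ojk}, which is the smaller of the values of the cut around $S$ and the cut around $D$. Let $R_\textnormal{lb}$ be the best rate of the forwarding, decoding, and hybrid schemes of~\cite{ojk}.

\begin{corollary}\label{cor:improve}
Over symmetrical BSPR networks with $K$ relays,
\begin{align}
\sqrt K/9&\le\sup_{s,d}\ \Rub/C\le11\sqrt K,\\
K/11&\le\sup_{s,d}\ C/R_\textnormal{lb}\le2K .
\end{align}
\end{corollary}

\begin{IEEEproof}
If $s=d=1/K$, then $\Rub\ge\Rcut\ge1/3$, while $C\le3/\sqrt K$ by Theorem~\ref{thm:ub-bspr}. In general, $\Rub\le\min\{1,Ks,Kd\}\le\sqrt KR^*\le11\sqrt KC$.

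If $s=1/K^2$ and $d=1/K$, then $R^*=1/K$ and $C\ge1/(11K)$. Forwarding achieves at most $Ksd=1/K^2$, and any scheme in which a relay decodes the message achieves at most $s=1/K^2$. In general, decoding achieves at least $\min\{s,d\}/2$, while $C\le K\min\{s,d\}$.
\end{IEEEproof}

\begin{remark}
Compress-and-forward does not close the second gap. By~\cite[Thm.~1]{aguerri}, with second-hop capacities at most $d$, the rate of relays that do not know the codebook satisfies
\[
R\le\sum_{i\in\mathcal S}\big[d-I(V_i;T_i|U,Q)\big]+I(U;T_{\mathcal S^c}|Q)
\]
for every set $\mathcal S$ of relays. Here $Q$ is a time-sharing variable, and the $T_i$ are generated separately from $(V_i,Q)$. For $s\le1/16$, Lemma~\ref{lem:key} with $m=1$ and $\epsilon=1/2$ gives $I(U;T_i|Q)\le16s\,I(V_i;T_i|U,Q)$. Taking $\mathcal S$ to index the negative brackets yields $R\le16Ksd$.
\end{remark}

\subsection{Arbitrary Networks}

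Let $\Gamma(N,h)$ be the supremum of $\Rcut/C$ over all networks, as defined in Section~\ref{sec:model}, with at most $N$ relays and depth at most $h$.

\begin{theorem}\label{thm:gap}
There are absolute constants $\gamma_1,\gamma_2>0$ such that, for all integers $N\ge3$ and $h\ge1$, with $k=\min\{h,\lfloor\ln N\rfloor\}$,
\begin{equation}
\gamma_1\frac{N^{k/(k+1)}}{k^2}\le\Gamma(N,h)\le\gamma_2\frac{N^{k/(k+1)}}{k^2}.
\end{equation}
In particular, with no restriction on the depth, the supremum is $\Theta(N/\log^2N)$.
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:gap}.
\end{IEEEproof}

\subsection{Summary}

Table~\ref{tab:summary} collects the bounds. In its last two rows, the order of the lower bound cannot be improved.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\caption{Capacity bounds by class of network}
\label{tab:summary}
\centering
\begin{tabular}{l|c|c}
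\hline
{\bf Class} & {\bf Lower bound} & {\bf Upper bound}\\
\hline
BSPR networks & $R^*/11$ & $3R^*$\\
Relay trees & $\Lambda_S/300$ & $8\Lambda_S$\\
$N$ relays, depth $h\le\ln N$ & $\Omega(h^2N^{-\frac{h}{h+1}})\Rcut$ & $\Rcut$\\
$N$ relays, any depth & $\Omega(N^{-1}\log^2N)\Rcut$ & $\Rcut$\\
\hline
\end{tabular}
\end{table}

\section{Reflection}

We have found the capacity of BSPR networks and relay trees to within absolute constants, which we have not tried to optimize. The results matter most when the links are weak. They do not sharpen the results of~\cite{ojk} on capacities close to one bit.

One effect explains the bounds. If a node transmits at rate $r$, then a relay that hears it with strength $s\ll r$ observes mostly noise. Only a fraction of order $s/r$ of what that relay passes on is useful. The cut-set bound does not charge the next hop for carrying the rest. Over one layer of relays, this gives $r\approx Kd\cdot s/r$, which is the square-root term in \eqref{eq:sqrt}. Over several layers the loss compounds, and about $\ln N$ layers suffice to reach the worst case.

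For networks other than trees, Theorem~\ref{thm:gap} is a worst-case statement. We do not know a formula that is within a constant factor of the capacity of each such network.

\appendices

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

If $\epsilon\ge1$, the left side is zero. If $\epsilon\le s$, the claim follows from $I(\bs U;M|\bs G)\le I(\bs U;M)\le I(\bs V;M)$. So assume that $s<\epsilon<1$. We work in nats, and we put $\rho=\sqrt s$ and
\[
\lambda=\frac{s}{(1-s)^2(\epsilon-s)} .
\]

\emph{One symbol.} Let $U\in\{-1,1\}$ have any distribution, let $V$ be its channel output, and let $T$ be jointly distributed with $(U,V)$ in any way. We claim that
\begin{equation}\label{eq:single}
I(T;V)\le\epsilon I(T;U)+(1+\lambda)I(T;V|U).
\end{equation}
Let $P$ be the law of $(U,V)$, and let $Q$ be its law given $T=t$. Let $\tilde Q$ be the output law of the channel when the input has law $Q_U$. Put $a=\KL(Q_U\|P_U)$ and $b=\KL(Q_{V|U}\|P_{V|U}|Q_U)$. Then
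\begin{multline}\label{eq:three}
\KL(Q_V\|P_V)=\KL(Q_V\|\tilde Q)+\KL(\tilde Q\|P_V)\\
+\sum_v\big(Q_V(v)-\tilde Q(v)\big)\ln\frac{\tilde Q(v)}{P_V(v)} .
\end{multline}
The first term is at most $b$, by convexity. The second is at most $sa$, because a binary symmetric channel of strength $s$ contracts the relative entropy between any two input laws by the factor $s$~\cite{ag}. The third equals
\[
\big(\E_QV-\E_{\tilde Q}V\big)\big[\operatorname{artanh}(\rho\,\E_QU)-\operatorname{artanh}(\rho\,\E_PU)\big].
\]
By Pinsker's inequality, $|\E_QV-\E_{\tilde Q}V|\le\sqrt{2b}$ and $|\E_QU-\E_PU|\le\sqrt{2a}$. The map $x\mapsto\operatorname{artanh}(\rho x)$ has slope at most $\rho/(1-s)$ on $[-1,1]$. So the third term is at most
\[
\frac{2\rho}{1-s}\sqrt{ab}\le(\epsilon-s)a+\lambda b .
\]
Thus \eqref{eq:three} is at most $\epsilon a+(1+\lambda)b$. Averaging over $t$ gives \eqref{eq:single}.

\emph{Many symbols.} Let $O_j=(V_1^{j-1},G_{j+1}^m)$. Telescoping the quantities $I(M;V_1^j,G_{j+1}^m)$ gives
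\[
I(M;\bs V)-I(M;\bs G)=\sum_j\big[I(M;V_j|O_j)-I(M;G_j|O_j)\big].
\]
Given $O_j$, the variable $V_j$ is still the channel output of $U_j$. Also, $I(M;G_j|O_j)=\epsilon I(M;U_j|O_j)$. By \eqref{eq:single}, the $j$th term is therefore at most $(1+\lambda)I(M;V_j|U_j,O_j)$. Since $\bs G$ is independent of $(\bs V,M)$ given $\bs U$,
\begin{align*}
I(M;V_j|U_j,O_j)&=H(V_j|U_j)-H(V_j|U_j,O_j,M)\\
&\le H(V_j|U_j)-H(V_j|\bs U,V_1^{j-1},M)\\
&=I(M;V_j|\bs U,V_1^{j-1}).
\end{align*}
Summing over $j$, we get
\[
I(M;\bs V)-I(M;\bs G)\le(1+\lambda)I(M;\bs V|\bs U).
\]
By the Markov chains, the left side equals $I(M;\bs V|\bs U)+I(\bs U;M|\bs G)$. Hence
\begin{align*}
I(\bs U;M|\bs G)&\le\lambda I(M;\bs V|\bs U)\\
&\le\lambda\big[I(M;\bs V)-I(\bs U;M|\bs G)\big].
\end{align*}
The lemma follows, because
\[
\frac{\lambda}{1+\lambda}=\frac{s}{s+(1-s)^2(\epsilon-s)}\le\frac{s}{\epsilon-2s(\epsilon-s)}
\]
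and $2s(\epsilon-s)\le\epsilon^2/2\le\epsilon/2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:ub-tree}}\label{app:ub-tree}

We first prove the one-level bound. It uses a different sample for each relay, and it orders the relays as in Bergmans' converse for degraded broadcast channels~\cite{bergmans}.

\begin{lemma}\label{lem:star}
Let $\bs U\in\{-1,1\}^n$ have any distribution. For $1\le i\le K$, let $\bs V_i$ be its output over a link of strength $s_i$, and let $\bs U\to\bs V_i\to M_i$ be a Markov chain with $I(\bs V_i;M_i)\le nc_i$. If the pairs $(\bs V_i,M_i)$ are independent given $\bs U$, then $I(\bs U;M_1^K)\le nF(8\bar s,\bar c)$.
\end{lemma}

\begin{IEEEproof}
Fix $y>0$. By conditional independence, removing $M_i$ lowers the mutual information by at most $I(\bs U;M_i)\le ns_i$. Remove every index for which the minimum in \eqref{eq:F}, applied to $(8\bar s,\bar c)$, is attained by $8s_i$. Renumber the remaining indices as $1,\dotsc,K$ with $s_1\le\dotsb\le s_K$. It suffices to show that
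\begin{equation}\label{eq:star-goal}
I(\bs U;M_1^K)\le ny+n\sum_i\frac{8s_ic_i}{8s_i+y}.
\end{equation}

Let $\bs G_x$ be an $x$-sample of $\bs U$, and let $J_i(x)=I(\bs U;\bs G_x|M_1^i)$. We claim that $J_i(x)/x$ is non-increasing in $x$. For $x\ge1$ this is clear. For $x<x'\le1$, form the revealed set $\mathcal A$ of $\bs G_x$ by keeping each element of the revealed set $\mathcal A'$ of $\bs G_{x'}$ with probability $x/x'$. For fixed sets $\mathcal A\subseteq\mathcal A'$,
\[
H(\bs U_{\mathcal A}|M_1^i)\ge\sum_{t\in\mathcal A}H\big(U_t\,\big|\,\bs U_{\mathcal A'\cap\{1,\dotsc,t-1\}},M_1^i\big).
\]
Averaging over the sets gives $J_i(x)\ge(x/x')J_i(x')$.

Put $x_i=y+4s_i$ and
\[
\delta_i=I(M_i;\bs G_{x_i}|M_1^{i-1})=J_{i-1}(x_i)-J_i(x_i).
\]
The $x_i$ are non-decreasing, so $J_i(x_{i+1})/x_{i+1}\le J_i(x_i)/x_i$. Therefore
\begin{equation}\label{eq:telescope}
\sum_i\delta_i/x_i\le J_0(x_1)/x_1\le n .
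\end{equation}

Let $I_i=I(\bs U;M_i|M_1^{i-1})$. We have $I(\bs V_i;M_i|M_1^{i-1})\le nc_i$, and so $I_i\le nc_i$. The hypotheses of Lemma~\ref{lem:key} hold given each value of $M_1^{i-1}$, so also
\[
I_i=\delta_i+I(\bs U;M_i|\bs G_{x_i},M_1^{i-1})\le\delta_i+\frac{2s_i}{x_i}nc_i .
\]
Average these two bounds with weights $4s_i/x_i$ and $y/x_i$ respectively. This gives
\[
I_i\le\frac{y\delta_i}{x_i}+nc_i\Big[1-\frac{y(y+2s_i)}{(y+4s_i)^2}\Big]\le\frac{y\delta_i}{x_i}+\frac{8ns_ic_i}{8s_i+y},
\]
since $(y+2s_i)(y+8s_i)\ge(y+4s_i)^2$. Summing over $i$ and using \eqref{eq:telescope} proves \eqref{eq:star-goal}.
\end{IEEEproof}

Now fix a code for a relay tree. Let $\bs Y_v$ be all that $D$ receives from $v$ and from the descendants of $v$. We show by induction toward the source that $I(\bs X_v;\bs Y_v)\le8n\Lambda_v$.

Let $w$ be an out-neighbor of $v$, and let $\bs V_w$ be the output of the link $(v,w)$. If $w$ is a relay, put $M_w=\bs Y_w$. Then $I(\bs V_w;M_w)\le I(\bs X_w;\bs Y_w)\le8n\Lambda_w$. If $w=D$, put $M_w=\bs V_w$. Then $I(\bs V_w;M_w)\le n\le8n\Lambda_D$. The subtrees have disjoint links, so Lemma~\ref{lem:star} applies with $\bs U=\bs X_v$. It gives
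\[
I(\bs X_v;\bs Y_v)\le n\min\{1,F(8\bar s,8\bar\Lambda)\}\le8n\Lambda_v,
\]
where $\bar s$ and $\bar\Lambda$ are the arguments in \eqref{eq:Lambda}. Fano's inequality at $v=S$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lb-tree}}\label{app:lb-tree}

Let $A=300$. We show by induction toward the source that the subtree rooted at $v$ has capacity at least $\Lambda_v/A$.

Index the out-neighbors of $v$ by $i$, and let $s_i$ be the link strengths. By induction, neighbor $i$ can pass bits to $D$ at any rate below $c_i=\Lambda_i/A$. (This is trivial if the neighbor is $D$.) By expurgation, the maximal error probability can be made to vanish, so the bits need not be uniform. These pipes use disjoint links and can run simultaneously.

Write $s(T)=\sum_{i\in T}s_i$. Node $v$ shares its time among the following modes, whose rates and loads are per unit of time.
\begin{enumerate}
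\item \emph{Decoding at $i$.} Node $v$ sends a message of rate $s_i/2$. Neighbor $i$ decodes it and passes it on, which puts a load of $s_i/2$ on pipe $i$.
\item \emph{Voting in a nonempty set $T$.} Let $r_T=\min\{1,s(T)\}$. Node $v$ sends $r_T/2$ coded symbols, each repeated $L(r_T)\le2/r_T$ times. Each $i\in T$ passes on its majority votes, which puts a load of $r_T/2$ on pipe $i$. By Lemma~\ref{lem:maj}, the votes on a symbol have total strength at least $3/5$. By Lemma~\ref{lem:basic}, they carry more than $1/4$ bit. So this mode delivers the rate $r_T/8$.
\end{enumerate}

Maximizing the total rate, subject to total time at most 1 and load at most $c_i$ on pipe $i$, is a finite linear program. By duality, its value is the minimum of $y+\sum_i\ell_ic_i$ over all $y,\ell_i\ge0$ such that
\begin{align}
y&\ge\tfrac12s_i(1-\ell_i)&&\text{for all }i,\label{eq:dual1}\\
y&\ge\tfrac12r_T\Big(\tfrac14-\sum_{i\in T}\ell_i\Big)&&\text{for all }T.\label{eq:dual2}
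\end{align}
We show that every feasible point satisfies
\begin{equation}\label{eq:dual-goal}
y+\sum_i\ell_ic_i\ge\min\{1/A,\;F(\bar s/A,\bar c)\}=\Lambda_v/A .
\end{equation}
This is clear if $y\ge1/A$. Raising $y$ preserves feasibility, so the case $y=0$ follows by a limit. Assume then that $0<y<1/A$, and let
\[
z=\frac{Ay}{2}<\frac12,\qquad E=\Big\{i:\ell_i<\frac{s_i}{s_i+z}\Big\}.
\]
For $i\in E$, \eqref{eq:dual1} gives $y\ge\frac{s_iz}{2(s_i+z)}\ge\frac z2\ell_i$, and so $\ell_i\le4/A$.

Suppose that $s(E)\ge z/8$, and take a minimal $T\subseteq E$ with $s(T)\ge z/8$. Deleting one element of $T$ leaves total strength below $z/8$, and $\ell_i<s_i/z$ on $E$. Hence $\sum_{i\in T}\ell_i\le\frac18+\frac4A$. As $r_T\ge z/8$, \eqref{eq:dual2} gives
\[
y\ge\frac z{16}\Big(\frac18-\frac4A\Big)=\frac{A-32}{256}\,y>y,
\]
a contradiction. So $s(E)<z/8$.

Finally, evaluate the infimum that defines $F(\bar s/A,\bar c)$ at the point $y/2=z/A$. This gives
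\[
F(\bar s/A,\bar c)\le\frac y2+\frac{s(E)}A+\sum_{i\notin E}\frac{s_ic_i}{s_i+z}\le y+\sum_i\ell_ic_i,
\]
which proves \eqref{eq:dual-goal}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lb-flow}}\label{app:flow}

In this appendix, $v$ denotes the tail of the link $e$ whenever the two appear together.

\emph{Weights.} Set $a_S=1$. For each relay $w$, in topological order, set
\begin{equation}\label{eq:a}
a_w=\frac{1}{f_w+r}\sum_{e\text{ into }w}f_ea_v .
\end{equation}
At each node $w\neq S$, give the incoming links weights $\pi_e$ that are proportional to $f_ea_v$ and sum to 1.

\emph{The scheme.} Let $L=\lceil4\kappa^2/(\phi r)\rceil\le5\kappa^2/(\phi r)$, and let $m$ be large. A block consists of $4mL$ network uses. The source draws a standard Gaussian vector $\bs x_S\in\mathbb R^m$.

A node $v\neq D$ that holds $\bs x_v\in\mathbb R^m$ acts as follows. Let $A_v=\kappa\sqrt{2/a_v}$. If $\|\bs x_v\|^2\le2m/a_v$, it uses \eqref{eq:kashin} to find $\bs b_v\in[-1,1]^{2m}$ with $\bs x_v=A_vB\bs b_v$. Otherwise it \emph{overflows} and sets $\bs b_v=\bs0$. It then transmits in two phases of $2mL$ uses each.
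\begin{enumerate}
\item For each coordinate of $\bs b_v$, it sends $L$ independent signs whose mean is that coordinate. On a light link $e$, the receiver averages each group of $L$ outputs and divides by $\sqrt{s_e}$. Call the result $\hat{\bs b}_e$.
\item It rounds each coordinate of $\bs b_v$, independently and without bias, to a neighboring point of the grid $\{-1+2j/q:0\le j\le q\}$. It broadcasts the result with a channel code. On a heavy link $e$, the decoded vector is $\hat{\bs b}_e$.
\end{enumerate}
The code has rate $\log_2(q+1)/L\le\frac14\phi r\log_2(q+1)$. Every heavy link has capacity at least $\frac12\phi r\log_2(q+1)$. A code for the noisiest heavy link serves all of them, so the probability of a decoding error vanishes as $m\to\infty$. Each node $w\ne S$ forms
\begin{equation}\label{eq:actual}
\bs x_w=\sum_{e\text{ into }w}\pi_eA_vB\hat{\bs b}_e .
\end{equation}

\emph{An ideal system.} Consider a system in which decoding is always correct and \eqref{eq:actual} is replaced by
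\[
\bs x_w=\sum_{e\text{ into }w}\pi_e(\bs x_v+\bs\xi_e),\qquad\bs\xi_e=A_vB(\hat{\bs b}_e-\bs b_v).
\]
Driven by the same randomness, the two systems agree unless there is a decoding error or an overflow in the ideal system. In the ideal system,
\begin{equation}\label{eq:unrolled}
\bs x_w=\bs x_S+\sum_eg_e^w\bs\xi_e,
\end{equation}
where $g_e^w$ is the sum, over the paths from $S$ to $w$ that use $e$, of the product of the weights on the path.

\emph{The noise from one node.} Say that a random vector $\bs\xi$ has \emph{proxy} $\nu$ if $\E\exp\langle\bs\theta,\bs\xi\rangle\le\exp(\nu\|\bs\theta\|^2/2)$ for all $\bs\theta$. By Hoeffding's lemma~\cite{hoeffding}, a centered variable confined to an interval of length $2t$ has proxy $t^2$.

Condition on $\bs x_S$ and on all transmissions and link outputs of the nodes that precede $v$ in the topological order. We claim that, for real numbers $\beta_e$ on the links leaving $v$,
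\begin{equation}\label{eq:proxy}
\sum_e\beta_e\bs\xi_e\quad\text{has proxy}\quad\sum_e\frac{\beta_e^2r_e}{a_vf_e}.
\end{equation}
The light and heavy parts are independent, so we treat them separately. Over either set of links, $(\sum\beta_e)^2\le\sum\beta_e^2/f_e$, because $f_v\le1$.

For the light links, consider one transmitted sign $X$ of mean $b$. Then
\[
\sum_e\beta_e\Big(\frac{V_e}{\sqrt{s_e}}-b\Big)=(X-b)\sum_e\beta_e+\sum_e\beta_e\Big(\frac{V_e}{\sqrt{s_e}}-X\Big).
\]
Given $X$, the terms of the last sum are independent and centered. So the whole expression has proxy
\[
\Big(\sum_e\beta_e\Big)^2+\sum_e\frac{\beta_e^2}{s_e}\le\frac2\phi\sum_e\frac{\beta_e^2}{f_e}.
\]
Averaging divides the proxy by $L$. The coordinates are independent and $B$ has orthonormal rows, so applying $A_vB$ multiplies the proxy by $2\kappa^2/a_v$. Since $4\kappa^2/(\phi L)\le r$, this gives \eqref{eq:proxy} for the light links.

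The heavy links share one rounding error, whose coordinates are independent with proxy $1/q^2$. This gives \eqref{eq:proxy} with $r_e=2\kappa^2/q^2$.

\emph{Overflow is rare.} Apply \eqref{eq:proxy} to the nodes one at a time, in reverse topological order. By \eqref{eq:unrolled}, $\bs x_w-\bs x_S$ has proxy $\nu_w$ and $\bs x_w$ has proxy $1+\nu_w$, where
\[
\nu_w=\sum_e\frac{(g_e^w)^2r_e}{a_vf_e}.
\]
We claim that $1+\nu_w\le1/a_w$ for $w\neq D$. This holds at $S$. For a relay $w$, we have $g_e^w=\pi_e$ on the links into $w$. On all other links, $g^w$ is the $\pi$-weighted average of the coefficients of the in-neighbors of $w$. By convexity, induction, and $r_e\le r$,
\begin{align*}
1+\nu_w&\le\sum_{e\text{ into }w}\frac{\pi_e}{a_v}+r\sum_{e\text{ into }w}\frac{\pi_e^2}{a_vf_e}\\
&=\frac{f_w}{a_w(f_w+r)}+\frac{r}{a_w(f_w+r)}=\frac1{a_w}.
\end{align*}
If $\bs x\in\mathbb R^m$ has proxy $\nu$, then averaging over a Gaussian $\bs\theta$ gives $\E\exp(\|\bs x\|^2/(4\nu))\le2^{m/2}$. By Markov's inequality, each node therefore overflows with probability at most $(2/\mathrm e)^{m/2}$.

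\emph{The error at the destination.} Along a path $\mathcal P$ from $S$ to $D$, the factors $a_w$ cancel in the product of the weights. That product is thus proportional to $\Pr\{\Pi=\mathcal P\}\,\omega(\mathcal P)$. These products sum to 1, so
\[
g_e^D=\E[\omega\,\mathbf 1\{e\in\Pi\}]/\alpha .
\]
Unrolling \eqref{eq:a} shows that $a_vf_e=\E[\omega_v\mathbf 1\{e\in\Pi\}]$, where $\omega_v\ge\omega$ keeps only the factors of the relays up to and including $v$. Hence $g_e^D\le a_vf_e/\alpha$, and
\[
\nu_D\le\frac1\alpha\sum_eg_e^Dr_e=\Delta .
\]
So $\E\|\bs x_D-\bs x_S\|^2\le m\Delta$ in the ideal system.

In the actual system, \eqref{eq:actual} bounds $\|\bs x_D\|^2/m$ by a constant that does not depend on $m$. The two systems differ with probability $o(1)$, and $\E\|\bs x_S\|^4=O(m^2)$. So the actual mean squared error is at most $m(\Delta+o(1))$. The Gaussian rate-distortion function~\cite[Ch.~10]{ct} gives
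\[
I(\bs x_S;\bs x_D)\ge\frac m2\log_2\frac1{\Delta+o(1)} .
\]
By data processing, the block channel from the source's $4mL$ symbols to the destination has at least this capacity. Divide by $4mL$ and let $m\to\infty$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\emph{Lower bound on $\Gamma$.} Take the $(K,k)$-stack with $K=\lfloor N/k\rfloor\ge N/(2k)$. By Theorem~\ref{thm:ub-stack}, $\Rcut\ge1/3$ and $C\le6k^2N^{-k/(k+1)}$. So we can take $\gamma_1=1/18$.

\emph{Upper bound on $\Gamma$.} By \eqref{eq:cut}, it suffices to show that every network in the class has $C=\Omega(\phi k^2N^{-k/(k+1)})$. We apply Theorem~\ref{thm:lb-flow}. The expected number of relays on $\Pi$ is $\sum_wf_w\le h$. Two applications of Jensen's inequality, and the fact that $t\ln(1+Nr/t)$ increases with $t$, give
\begin{equation}\label{eq:alpha}
\ln\frac1\alpha\le\sum_wf_w\ln\Big(1+\frac r{f_w}\Big)\le h\ln\Big(1+\frac{Nr}h\Big)\le Nr .
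\end{equation}

\emph{Case 1: $h\le\ln N$.} Here $k=h$. Let $x=N^{1/(h+1)}\ge\sqrt{\mathrm e}$ and $r=hx^{-h}/32\le1$, and take any admissible $q$. A path has at most $h+1$ links, so $\Delta\le(h+1)r/\alpha$. By \eqref{eq:alpha},
\[
\Delta\le\frac{h(h+1)}{32}\Big(\frac1x+\frac1{32}\Big)^h\le\frac{h(h+1)}{32}\,0.64^h\le0.8^h,
\]
since $h(h+1)0.8^h<13$ for all $h$. Theorem~\ref{thm:lb-flow} gives $C=\Omega(\phi rh)=\Omega(\phi h^2N^{-h/(h+1)})$.

\emph{Case 2: $h>\ln N$.} Here $N^{1/(k+1)}\le\mathrm e$, so it suffices to show that $C=\Omega(\phi N^{-1}\ln^2N)$. Take $r=(\ln N)/(8N)$ and $q=N$, which are admissible for large $N$. By \eqref{eq:alpha}, $\alpha\ge N^{-1/8}$.

The path $\Pi$ may now be long, but on average few of its links are light. Let $\tau=r\ln(N+1)$, so that every light link has $f_e<\tau$. Number the nodes consecutively in topological order, and call the difference between the endpoints of a link its \emph{span}. The spans on a path sum to at most $N+1$. So the links of span greater than $\tau^{-1/2}$ carry total flow at most $(N+1)\sqrt\tau$. There are at most $(N+1)\tau^{-1/2}$ other links, so the light ones among them also carry at most $(N+1)\sqrt\tau$. The heavy links carry at most $N+1$ in total. Since $\omega\le1$,
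\begin{align*}
\Delta\le\frac1{\alpha^2}\sum_ef_er_e&\le N^{1/4}(N+1)\Big(2r\sqrt\tau+\frac{2\kappa^2}{N^2}\Big)\\
&=O(N^{-1/4}\ln^2N).
\end{align*}
Hence $\Delta\le N^{-1/5}$ once $N$ exceeds an absolute constant $N_0$. Theorem~\ref{thm:lb-flow} then gives $C=\Omega(\phi r\ln N)$, as required.

For $N\le N_0$, decompose $f$ into at most $(N+2)^2$ paths. On one of them, every link has $s_e\ge\phi/(N+2)^2$. Decoding at each relay of that path gives $C\ge\phi/(2(N_0+2)^2)$, which suffices after enlarging $\gamma_2$. \hfill$\blacksquare$

\end{document}
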